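\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\ve}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tD}{\widetilde D}
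\newcommand{\td}{\widetilde d}
\newcommand{\Einf}{\mathrm E^{\mathrm{st}}_{\inf}}
\newcommand{\Esup}{\mathrm E^{\mathrm{st}}_{\sup}}

\title{\Large\textbf{The strong converse can fail for quantum channel discrimination\\ without quantum memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's lemma makes the relative entropy a sharp threshold for discriminating quantum states, and this was recently extended to quantum channels probed with a quantum memory. For parallel strategies without a memory, Fang, Gour and Wang showed that the Stein exponent at Type-I error $\ve$ lies between the regularized unstabilized relative entropy $d^\reg$ and $d^\reg/(1-\ve)$. They left open the strong converse, which would make it equal to $d^\reg$. We show that the strong converse is false in general. We construct a pair of channels, with input dimension $3$ and output dimension $7$, for which $d^\reg=\log24$ while the Stein exponent is at least $\log24+\ve^2$ for every $\ve\in(0,1)$. For this pair the asymptotic equipartition property fails, and the regularized sandwiched R\'enyi divergence is infinite at every order above one. Allowing larger dimensions, we prove that the factor $1/(1-\ve)$ is optimal for every $\ve$. We also show that, whenever $d^\reg$ is finite, the exponentially strong converse is equivalent to right continuity of the regularized R\'enyi divergence at order one. Our examples have infinite relative entropy once a memory is allowed, and we do not settle the strong converse for pairs for which that quantity is finite.
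\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Asymmetric hypothesis testing asks how quickly one kind of error can be suppressed while the other is held below a fixed level. Given $n$ copies of either $\rho$ or $\sigma$, the quantum Stein's lemma~\cite{HP,ON} answers this with
\begin{equation}
\lim_{n\to\infty}\frac1nD_H^\ve(\rho^{\ox n}\|\sigma^{\ox n})=D(\rho\|\sigma),\qquad\forall\ve\in(0,1).
\end{equation}
The fact that the limit does not depend on $\ve$ is the strong converse property.

For two channels $\cN$ and $\cM$, the tester also chooses the input, and the answer depends on whether a quantum memory (a reference system) is available. With a memory, the exponent at vanishing error is the regularized channel relative entropy, for both coherent and sequential strategies~\cite{WW,FFRS}. The corresponding exponentially strong converse was proved in 2026 by Gao, Ji and Liu~\cite{GJL}, Wang and Yang~\cite{WY}, Schmitt and Sutter~\cite{SS}, and Zhu and Wang~\cite{ZW}.

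Fang, Gour and Wang~\cite{FGW} formulated the problem without a memory. The input may be entangled across the $n$ channel uses, but only the outputs are measured. This setting is the more general one, since a memory is recovered by considering $\cI\ox\cN$ and $\cI\ox\cM$. Their Stein's lemma~\cite[Proposition~16]{FGW} rests on the bounds
\begin{equation}\label{eq:FGW}
d^\reg(\cN\|\cM)\le\Einf(\ve|\cN\|\cM)\le\Esup(\ve|\cN\|\cM)\le\frac{d^\reg(\cN\|\cM)}{1-\ve},
\end{equation}
where $d^\reg$ is the regularized unstabilized relative entropy and $\Einf,\Esup$ are the lower and upper Stein exponents. The bounds meet as $\ve\to0$. Fang, Gour and Wang showed that removing the factor $1/(1-\ve)$ is equivalent to an asymptotic equipartition property (AEP), and that it would follow from continuity of the regularized R\'enyi divergence. They also showed that removing it for certain pairs would give the strong converse for the quantum capacity. That consequence has since been established by Cheng and Tomamichel~\cite{CT} and by Beigi and Tomamichel~\cite{BT}. To our knowledge, the question for general pairs without a memory has remained open.

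In this work we answer it in the negative and determine the best possible constant in~\eqref{eq:FGW}. The contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:channels}, we construct a family of finite-dimensional channel pairs and compute their unstabilized relative entropy exactly for every number of uses (Theorem~\ref{thm:additive}).

\item In Section~\ref{sec:stein}, we show that one pair in the family, with a qutrit input, violates the strong converse at \emph{every} error $\ve\in(0,1)$ (Theorem~\ref{thm:main}). We then prove (Theorem~\ref{thm:sharp}) that
\begin{equation}
\sup_{\cN,\cM}\frac{\Einf(\ve|\cN\|\cM)}{d^\reg(\cN\|\cM)}=\frac1{1-\ve},\qquad\forall\ve\in(0,1),
\end{equation}
where the supremum runs over finite-dimensional pairs with $0<d^\reg<\infty$.

\item In Section~\ref{sec:renyi}, we show that the regularized sandwiched R\'enyi divergence of the qutrit pair is infinite at every order $\alpha>1$. For every pair with $d^\reg<\infty$, we prove that the exponentially strong converse is equivalent to continuity as $\alpha\to1^+$. This answers the question raised after~\cite[Theorem~21]{FGW}.
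\end{itemize}

The construction uses two classical ideas. The first is the bound on a Toeplitz operator by the logarithmic integral of its symbol, which goes back to Szeg\H{o} and, for matrix symbols and several variables, to Helson and Lowdenslager~\cite{HL}. The second is that the diagonal of a triangular matrix fixes the product of its singular values while leaving them free to spread widely~\cite{Horn}. In our channels the relative entropy is controlled by the product, whereas a test that tolerates a constant error can select the small singular values.

The failure of the AEP found here differs from the one found by Gour~\cite{Gour}, which concerns smoothing over channels in the presence of a reference system. Here the output states are smoothed, as in~\cite{FGW}.

\section{Preliminaries}

This section fixes the notation and collects the known facts that we use.

\subsection{Notation}

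Channels act between finite-dimensional systems, and logarithms are base two. For a vector $\psi$, not necessarily normalized, $\cN(\psi)$ means $\cN(\proj\psi)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The unit circle is $\TT$, and integrals over $\TT^n$ use the uniform probability measure.

\subsection{Quantum divergences}

For positive semidefinite operators, $D(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)]$. For states and $\alpha>1$, the sandwiched R\'enyi divergence is $\tD_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\tr[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha]$. Both are $+\infty$ unless the support of $\rho$ lies in that of $\sigma$. We also use
\begin{equation}
D_H^\ve(\rho\|\sigma):=-\log\min\{\tr[\Pi\sigma]:0\le\Pi\le I,\ \tr[\Pi\rho]\ge1-\ve\}
\end{equation}
and the max-relative entropy $D^\delta_{\max}$, smoothed in purified distance over subnormalized states.

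The relative entropy does not increase when $\sigma$ is increased in the operator order. Joint convexity and homogeneity give
\begin{equation}\label{eq:subadd}
D\Big(\sum_y\rho_y\Big\|\sum_y\sigma_y\Big)\le\sum_yD(\rho_y\|\sigma_y).
\end{equation}
Data processing gives, for every test $0\le\Pi\le I$ and every $\alpha>1$,
\begin{equation}\label{eq:renyitest}
\tD_\alpha(\rho\|\sigma)\ge\frac\alpha{\alpha-1}\log\tr[\Pi\rho]-\log\tr[\Pi\sigma].
\end{equation}
For $\ve,\delta>0$ with $\ve+\delta<1$ we have (see the proof of~\cite[Theorem~20]{FGW})
\begin{equation}\label{eq:dmax}
D^\delta_{\max}(\rho\|\sigma)\ge D_H^\ve(\rho\|\sigma)+\log(1-\ve-\delta).
\end{equation}

\subsection{Quantum channel discrimination}

The unstabilized channel relative entropy and its regularization are
\begin{equation}
d(\cN\|\cM):=\sup_\rho D(\cN(\rho)\|\cM(\rho)),\qquad
d^\reg(\cN\|\cM):=\sup_n\frac1nd(\cN^{\ox n}\|\cM^{\ox n}),
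\end{equation}
where $\rho$ ranges over states of the input system alone. The quantities $\td_\alpha$, $\td_\alpha^{\,\reg}$, $d_H^\ve$ and $d^\delta_{\max}$ are defined in the same way.

A coherent strategy without memory consists of a state $\psi_n$ on the $n$ inputs and a test $\Pi_n$ on the $n$ outputs. We write
\begin{equation}
p_n:=\tr[\Pi_n\cN^{\ox n}(\psi_n)],\qquad\beta_n:=\tr[\Pi_n\cM^{\ox n}(\psi_n)],
\end{equation}
so the Type-I error is $1-p_n$ and the Type-II error is $\beta_n$. All strategies below are of this kind. The \emph{rate} of a sequence of strategies is $\liminf_n-\frac1n\log\beta_n$. The Stein exponents $\Einf(\ve|\cN\|\cM)$ and $\Esup(\ve|\cN\|\cM)$ are the lower and upper limits of $\frac1nd_H^\ve(\cN^{\ox n}\|\cM^{\ox n})$.

\begin{definition}[{\cite[Definitions 17 and 18]{FGW}}]\label{def:sc}
A pair $\cN,\cM$ has the strong converse property if every sequence of strategies with rate above $d^\reg(\cN\|\cM)$ has $p_n\to0$ along a subsequence. It has the exponentially strong converse property if every such sequence has $p_n\le2^{-\kappa n}$ along a subsequence, for some $\kappa>0$.
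\end{definition}

\section{A family of channels with additive relative entropy}\label{sec:channels}

In this section we define the channels and show that entangled inputs do not increase their relative entropy.

\subsection{Construction}

Fix integers $1\le k<L$ and a real number $w\in(0,1)$. The input space $A$ has orthonormal basis $\ket a$, $-k\le a\le k$. Let $J=\CC^L$ have basis $\ket0,\dots,\ket{L-1}$, and let $S$ be the nilpotent shift on $J$, so that $S\ket0=0$ and $S\ket x=\ket{x-1}$ for $x\ge1$. To each input letter we attach a matrix polynomial acting on $J$:
\begin{equation}\label{eq:letters}
\Gamma_a(z):=w^{k-a}z^aI\quad(0\le a\le k),\qquad\Gamma_{-a}(z):=S^a\quad(1\le a\le k).
\end{equation}

Let $Y\subset L^2(\TT;J)$ be the space of Laurent polynomials $\sum_{|j|\le L-1}z^jg_j$ with $g_j\in J$. The functions $z^j\ket x$ form an orthonormal basis, and $\dim Y=L(2L-1)$. Let $\tau$ be the maximally mixed state on the $L$-dimensional subspace of constant functions. Let $G_a:Y\to L^2(\TT;J)$ be multiplication by $\Gamma_a$, and define a linear map from operators on $A$ to operators on $Y$ by
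\begin{equation}
\cT(\ket a\!\bra b):=G_a^\dagger G_b.
\end{equation}
Its Choi matrix is the Gram matrix $[G_a^\dagger G_b]_{a,b}$, so $\cT$ is completely positive. Moreover,
\begin{equation}
\tr[G_a^\dagger G_b]=(2L-1)\int_\TT\tr[\Gamma_a(z)^\dagger\Gamma_b(z)]
\end{equation}
vanishes for $a\ne b$ and is at most $L(2L-1)$ for $a=b$. With $c:=1/(L(4L-2))$, it follows that
\begin{equation}\label{eq:half}
c\tr\cT(\rho)\le\tfrac12\tr\rho\qquad\text{for all }\rho\ge0.
\end{equation}

\begin{definition}\label{def:channels}
Let $B:=Y\oplus\CC\ket e$. The channels from $A$ to $B$ with parameters $(k,L,w)$ are
\begin{align}
\cN(\rho)&:=\bra0\rho\ket0\,\tau+\big(\tr\rho-\bra0\rho\ket0\big)\proj e,\\
\cM(\rho)&:=c\,\cT(\rho)+\big(\tr\rho-c\tr\cT(\rho)\big)\proj e.
\end{align}
\end{definition}

Both maps are trace preserving and, by~\eqref{eq:half}, completely positive. We set
\begin{equation}\label{eq:R}
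R:=-\log(cLw^{2k})=\log(4L-2)+2k\log\frac1w>1.
\end{equation}

We identify $Y^{\ox n}$ with the $J^{\ox n}$-valued Laurent polynomials in $z=(z_1,\dots,z_n)$ whose exponents are at most $L-1$ in absolute value. The \emph{symbol} of a vector $\varphi=\sum_a\varphi_a\ket{a_1\cdots a_n}$ is
\begin{equation}
\Gamma_\varphi(z):=\sum_a\overline{\varphi_a}\ \Gamma_{a_1}(z_1)\ox\cdots\ox\Gamma_{a_n}(z_n).
\end{equation}
If $G_\varphi:Y^{\ox n}\to L^2(\TT^n;J^{\ox n})$ denotes multiplication by $\Gamma_\varphi$, then expanding $\proj\varphi$ gives
\begin{equation}\label{eq:toeplitz}
\cT^{\ox n}(\varphi)=G_\varphi^\dagger G_\varphi.
\end{equation}

\subsection{The relative entropy}

The next lemma bounds the logarithm of the output in terms of a single amplitude of the input, whatever the other amplitudes are.

\begin{lemma}\label{lem:det}
Let $\varphi\in A^{\ox n}$, and suppose that $\varphi_{\mathbf0}:=\langle0\cdots0|\varphi\rangle\ne0$. Then $\cT^{\ox n}(\varphi)$ is positive definite on $Y^{\ox n}$, and
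\begin{equation}
\tr\big[\tau^{\ox n}\log\cT^{\ox n}(\varphi)\big]\ge\log\big(|\varphi_{\mathbf0}|^2w^{2kn}\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider the polynomial $\Delta(z):=\det\Gamma_\varphi(z)$. By~\eqref{eq:letters}, the matrix $\Gamma_\varphi(0)-\overline{\varphi_{\mathbf0}}\,w^{kn}I$ is a polynomial without constant term in the shifts on the $n$ tensor factors. These shifts commute and are nilpotent, so this matrix is nilpotent. Hence
\begin{equation}\label{eq:det0}
|\Delta(0)|=\big(|\varphi_{\mathbf0}|\,w^{kn}\big)^{L^n}>0.
\end{equation}
In particular, $\Delta$ is nonzero almost everywhere on $\TT^n$. Thus $G_\varphi$ is injective, which proves positive definiteness. For each $z\in\TT^n$, Jensen's formula for the one-variable polynomial $t\mapsto\Delta(tz)$ gives $\int_{t\in\TT}\log|\Delta(tz)|\ge\log|\Delta(0)|$. Averaging over $z$ yields
\begin{equation}\label{eq:jensen}
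\int_{\TT^n}\log|\Delta(z)|\ge\log|\Delta(0)|.
\end{equation}

Let $U$ be the inclusion of $Y^{\ox n}$ in $L^2(\TT^n;J^{\ox n})$. For $\delta>0$, let $H$ be multiplication by $\Gamma_\varphi^\dagger\Gamma_\varphi+\delta I$ on the latter space. Then $H$ is bounded, positive and invertible, and $U^\dagger HU=\cT^{\ox n}(\varphi)+\delta I$ by~\eqref{eq:toeplitz}. Since $U$ is an isometry and the logarithm is operator concave, the operator Jensen inequality~\cite{HaP} gives $\log(U^\dagger HU)\ge U^\dagger(\log H)U$. We average this over an orthonormal basis of the constant functions and obtain
\begin{align}
\tr\big[\tau^{\ox n}\log(\cT^{\ox n}(\varphi)+\delta I)\big]
&\ge\frac1{L^n}\int_{\TT^n}\tr\log\big(\Gamma_\varphi(z)^\dagger\Gamma_\varphi(z)+\delta I\big)\\
&\ge\frac1{L^n}\int_{\TT^n}\log|\Delta(z)|^2\\
&\ge\log\big(|\varphi_{\mathbf0}|^2w^{2kn}\big),
\end{align}
where the second inequality uses $\tr\log=\log\det$, and the third uses~\eqref{eq:det0} and~\eqref{eq:jensen}. Letting $\delta\to0$ completes the proof.
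\end{proof}

The channel $\cN$ produces $\tau^{\ox n}$ with probability exactly $|\varphi_{\mathbf0}|^2$, so this amplitude cancels in the relative entropy.

\begin{theorem}[Additivity]\label{thm:additive}
For the channels of Definition~\ref{def:channels} and every $n\ge1$, we have $d(\cN^{\ox n}\|\cM^{\ox n})=nR$. In particular,
\begin{equation}
d^\reg(\cN\|\cM)=d(\cN\|\cM)=R.
\end{equation}
\end{theorem}

\begin{proof}
We have $\cN(\proj0)=\tau$, and the block of $\cM(\proj0)$ on $Y$ is $cw^{2k}I$. The input $\ket0^{\ox n}$ therefore has output relative entropy $nR$.

For the upper bound, joint convexity allows us to take a unit vector $\psi=\sum_y\psi_y\ket y$, with $y\in\{-k,\dots,k\}^n$. For each $y$, let $Z=Z(y):=\{i:y_i=0\}$. Let $\varphi^y\in A^{\ox Z}$ be the vector obtained from $\psi$ by applying $\bra{y_i}$ at every site $i\notin Z$. Its all-zero amplitude is $\psi_y$. Put
\begin{align}
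\rho_y&:=|\psi_y|^2\,\tau^{\ox Z}\ox\proj e^{\ox Z^c},\\
\sigma_y&:=c^{|Z|}\,2^{-(n-|Z|)}\,\cT^{\ox Z}(\varphi^y)\ox\proj e^{\ox Z^c},
\end{align}
where $\cT^{\ox Z}(\varphi^y)=|\psi_y|^2$ if $Z$ is empty. Then $\cN^{\ox n}(\psi)=\sum_y\rho_y$. By~\eqref{eq:half}, $\cM$ is the sum of the completely positive map
\begin{equation}
\rho\mapsto c\,\cT(\rho)+\frac12\sum_{a\ne0}\bra a\rho\ket a\,\proj e
\end{equation}
and another completely positive map. Expanding the tensor power gives $\cM^{\ox n}(\psi)\ge\sum_y\sigma_y$.

If $\psi_y\ne0$, Lemma~\ref{lem:det} applied to $\varphi^y$ gives
\begin{align}
D(\rho_y\|\sigma_y)
&\le|\psi_y|^2\Big[\log\frac{|\psi_y|^2}{L^{|Z|}}-|Z|\log c+(n-|Z|)-\log\big(|\psi_y|^2w^{2k|Z|}\big)\Big]\\
&=|\psi_y|^2\big[\,|Z|R+n-|Z|\,\big]\le|\psi_y|^2\,nR,
\end{align}
where the last step uses $R>1$. For empty $Z$ the first line holds with equality by direct computation. Terms with $\psi_y=0$ contribute zero. Monotonicity in the second argument and~\eqref{eq:subadd} now give
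\begin{equation}
D(\cN^{\ox n}(\psi)\|\cM^{\ox n}(\psi))\le\sum_yD(\rho_y\|\sigma_y)\le nR,
\end{equation}
as claimed.
\end{proof}

\section{Stein exponent at fixed error}\label{sec:stein}

In this section we construct entangled strategies whose rate exceeds $R$. We first give a general construction and then choose its parameters in two ways.

\subsection{Coherent strategies from polynomials}

Write $S_i$ for the shift on the $i$-th factor of $J^{\ox m}$, and $|a|:=a_1+\dots+a_m$ for a multi-index $a$ with nonnegative entries. Let
\begin{equation}
q(t_1,\dots,t_m)=\sum_{a\in\{0,\dots,k\}^m}q_a\,t_1^{a_1}\cdots t_m^{a_m}
\end{equation}
be a complex polynomial with constant term $1$. The matrix $Q(K):=q(KS_1,\dots,KS_m)$ is the identity plus a nilpotent matrix. Its inverse is a finite geometric series, and hence a matrix polynomial in $K$:
\begin{equation}\label{eq:inverse}
Q(K)^{-1}=C_0+KC_1+\dots+K^hC_h,\qquad C_h\ne0.
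\end{equation}

\begin{proposition}\label{prop:strategy}
For the channels of Definition~\ref{def:channels} and every such polynomial $q$, there is a sequence of coherent strategies without memory such that
\begin{equation}
\lim_{n\to\infty}p_n=\frac{\rank C_h}{L^m},\qquad
\liminf_{n\to\infty}-\frac1n\log\beta_n\ge R+\frac{2h}m\log\frac1w.
\end{equation}
\end{proposition}

\begin{proof}
By ignoring fewer than $m$ channel uses, we may assume that $n=m(\ell+1)$ with $\ell\ge1$. Set $K:=w^{-\ell}/n$, which tends to infinity with $n$.

\emph{Step 1: small singular values.} Let $V:=(\ker C_h)^\perp$. By~\eqref{eq:inverse}, there is a constant $\gamma>0$ such that $\|Q(K)^{-1}v\|\ge\gamma K^h\|v\|$ for all $v\in V$ and all large $K$. The orthogonal projector $P$ onto $Q(K)^{-1}V$ then satisfies
\begin{equation}\label{eq:P}
\tr P=\rank C_h,\qquad\|Q(K)P\|\le\gamma^{-1}K^{-h}.
\end{equation}

\emph{Step 2: the input.} Split the uses into $m$ groups, each consisting of one head site followed by $\ell$ tail sites. Let $\zeta_i$ be the product of the variables $z_j$ over the tail sites of group $i$. We order the factors of $J^{\ox n}$ as $J^{\ox m}\ox J^{\ox(n-m)}$, with the heads first, so that $S_i$ acts on the head of group $i$. On one group, define
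\begin{equation}
\chi_0:=\ket0^{\ox(\ell+1)},\qquad\chi_a:=w^k\,\ket{{-a}}\ox\ket a^{\ox\ell}\quad(1\le a\le k).
\end{equation}
By~\eqref{eq:letters}, the symbol of $\chi_a$ on group $i$ is $w^{k(\ell+1)}(w^{-\ell}\zeta_iS_i)^a$ for every $0\le a\le k$. The input is $\psi_n:=\varphi/\|\varphi\|$, where
\begin{equation}
\varphi:=\sum_{a\in\{0,\dots,k\}^m}\overline{q_a}\;n^{-|a|}\,\chi_{a_1}\ox\cdots\ox\chi_{a_m}.
\end{equation}
The summands are orthogonal, $\varphi_{\mathbf0}=1$, and $1\le\|\varphi\|^2=1+O(n^{-2})$. The symbol of $\varphi$ is
\begin{equation}\label{eq:symbol}
\Gamma_\varphi(z)=w^{kn}\,q(K\zeta_1S_1,\dots,K\zeta_mS_m)\ox I.
\end{equation}

\emph{Step 3: the test.} For $b\in\{0,\dots,L-1\}^m$, define $W_b:J^{\ox n}\to Y^{\ox n}$ by
\begin{equation}
W_b(\ket x\ox v):=\zeta_1^{b_1-x_1}\cdots\zeta_m^{b_m-x_m}\,\ket x\ox v,\qquad x\in\{0,\dots,L-1\}^m,\quad v\in J^{\ox(n-m)}.
\end{equation}
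The image lies in $Y^{\ox n}$ because $|b_i-x_i|\le L-1$. Distinct monomials are orthonormal, so the $W_b$ are isometries with mutually orthogonal ranges. We take the projector
\begin{equation}
\Pi_n:=\sum_bW_b(P\ox I)W_b^\dagger,
\end{equation}
extended by zero from $Y^{\ox n}$ to $B^{\ox n}$.

\emph{Step 4: the Type-II error.} The shift $S_i$ lowers $x_i$ by one, and multiplication by $\zeta_i$ raises the exponent $b_i-x_i$ by one. Hence $(\zeta_iS_i\ox I)W_b=W_b(S_i\ox I)$, and~\eqref{eq:symbol} gives
\begin{equation}
G_\varphi W_b=w^{kn}\,W_b\,(Q(K)\ox I).
\end{equation}
The block of $\cM^{\ox n}(\psi_n)$ on $Y^{\ox n}$ is $c^n\|\varphi\|^{-2}G_\varphi^\dagger G_\varphi$. Therefore
\begin{equation}
\beta_n=\frac{c^nw^{2kn}}{\|\varphi\|^2}\sum_b\big\|Q(K)P\ox I\big\|_2^2
\le c^nw^{2kn}\cdot L^m\cdot L^n\gamma^{-2}K^{-2h}
=L^m\gamma^{-2}\,2^{-nR}K^{-2h},
\end{equation}
where the inequality follows from~\eqref{eq:P} and the last equality from~\eqref{eq:R}. Since $\frac1n\log K\to\frac1m\log\frac1w$, this gives the stated rate.

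\emph{Step 5: the Type-I error.} The block of $\cN^{\ox n}(\psi_n)$ on $Y^{\ox n}$ is $\|\varphi\|^{-2}\tau^{\ox n}$. The map $W_b^\dagger$ sends the constant function $\ket x\ox v$ to $\ket x\ox v$ if $b=x$, and to zero otherwise. Hence
\begin{equation}
p_n=\frac{\tr[\Pi_n\tau^{\ox n}]}{\|\varphi\|^2}
=\frac1{\|\varphi\|^2L^m}\sum_x\bra xP\ket x
=\frac{\rank C_h}{\|\varphi\|^2L^m},
\end{equation}
which has the stated limit.
\end{proof}

\subsection{Failure of the strong converse}

We call the pair with $(k,L,w)=(1,2,\frac12)$ the \emph{qutrit pair}. Its input has dimension $3$ and its output has dimension $7$.

\begin{theorem}[Failure at every error]\label{thm:main}
The qutrit pair satisfies $d^\reg(\cN\|\cM)=d(\cN\|\cM)=\log24$, and
\begin{equation}
\Einf(\ve|\cN\|\cM)\ge\log24+\ve^2,\qquad\forall\ve\in(0,1).
\end{equation}
For $\ve>1/2$, it satisfies $\Einf(\ve|\cN\|\cM)\ge\log96$. In particular, it does not have the strong converse property.
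\end{theorem}

\begin{proof}
Theorem~\ref{thm:additive} gives $d^\reg=d=\log6+2=\log24$. Let $\Sigma:=S_1+\dots+S_m$ and choose
\begin{equation}
q(t):=\sum_{a\in\{0,1\}^m}|a|!\;t_1^{a_1}\cdots t_m^{a_m}.
\end{equation}
The $S_i$ commute and square to zero, so $\Sigma^j=j!\sum_{|a|=j}S_1^{a_1}\cdots S_m^{a_m}$, with $a\in\{0,1\}^m$, and $\Sigma^{m+1}=0$. It follows that
\begin{equation}
Q(K)=\sum_{j=0}^m(K\Sigma)^j,\qquad Q(K)^{-1}=I-K\Sigma.
\end{equation}
Thus $h=1$ and $C_1=-\Sigma$.

The operator $\Sigma$ is a ladder operator for the total spin of $m$ qubits. Its kernel is one-dimensional in each irreducible component, and there are $\binom m{\lfloor m/2\rfloor}$ components. Proposition~\ref{prop:strategy} therefore gives strategies of rate at least $\log24+2/m$ whose Type-I error converges to
\begin{equation}
2^{-m}\binom m{\lfloor m/2\rfloor}<\frac1{\sqrt m}.
\end{equation}
For $m=\lceil\ve^{-2}\rceil$ this limit is below $\ve$, and $2/m\ge\ve^2$. For $m=1$ the limit is $1/2$ and the rate is at least $\log96$. Either sequence violates Definition~\ref{def:sc}.
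\end{proof}

\begin{remark}
Product strategies have Stein exponent $d(\cN\|\cM)$ at every error~\cite[Theorem~25]{FGW}. For the qutrit pair, entangled inputs thus increase the exponent at every fixed $\ve\in(0,1)$, although they increase the relative entropy at no blocklength.
\end{remark}

The AEP of~\cite[Theorem~20]{FGW} also fails for every value of the smoothing parameter.

\begin{corollary}
For the qutrit pair and every $\delta\in(0,1)$,
\begin{equation}
\liminf_{n\to\infty}\frac1nd^\delta_{\max}(\cN^{\ox n}\|\cM^{\ox n})\ge d^\reg(\cN\|\cM)+(1-\delta)^2.
\end{equation}
\end{corollary}

\begin{proof}
Combine~\eqref{eq:dmax} with Theorem~\ref{thm:main}, and let $\ve$ increase to $1-\delta$.
\end{proof}

\subsection{Optimality of the weak converse}

The full family shows that the upper bound in~\eqref{eq:FGW} has the best possible constant at every error.

\begin{theorem}[Optimal constant]\label{thm:sharp}
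For every $\ve\in(0,1)$,
\begin{equation}
\sup_{\cN,\cM}\frac{\Einf(\ve|\cN\|\cM)}{d^\reg(\cN\|\cM)}
=\sup_{\cN,\cM}\frac{\Esup(\ve|\cN\|\cM)}{d^\reg(\cN\|\cM)}
=\frac1{1-\ve},
\end{equation}
where the suprema run over all pairs of finite-dimensional channels with $0<d^\reg(\cN\|\cM)<\infty$.
\end{theorem}

\begin{proof}
The upper bound is~\eqref{eq:FGW}. For the lower bound, choose integers $1\le k<L$ with $k/L>1-\ve$. Splitting the $L$-th roots of unity into two sets gives a factorization
\begin{equation}
1-t^L=q(t)\,u(t),\qquad q(0)=u(0)=1,\qquad\deg q=k,\quad\deg u=L-k.
\end{equation}
We apply Proposition~\ref{prop:strategy} to $q$, with $m=1$. Since $S^L=0$, we have $Q(K)^{-1}=u(KS)$. Hence $h=L-k$, and $C_h$ is a nonzero multiple of $S^{L-k}$, which has rank $k$. The Type-I error converges to $1-k/L<\ve$. Together with Theorem~\ref{thm:additive}, this gives
\begin{equation}
\frac{\Einf(\ve|\cN\|\cM)}{d^\reg(\cN\|\cM)}\ge\frac{\log(4L-2)+2L\log(1/w)}{\log(4L-2)+2k\log(1/w)}.
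\end{equation}
The right-hand side tends to $L/k$ as $w\to0$. Letting $k/L$ decrease to $1-\ve$ completes the proof.
\end{proof}

\section{Exponentially strong converse and R\'enyi continuity}\label{sec:renyi}

With a memory, the regularized sandwiched R\'enyi divergence is continuous at order one~\cite{GJL,WY,SS}. In this section we show that without a memory it can jump from a finite value to infinity. We then show that, for finite $d^\reg$, a jump is the only obstruction to the exponentially strong converse.

\begin{theorem}\label{thm:jump}
For the qutrit pair, $\td_\alpha^{\,\reg}(\cN\|\cM)=+\infty$ for every $\alpha>1$. Moreover, for every $r>0$ there are strategies with $\beta_n\le2^{-rn}$ and $p_n\ge2^{-O(\sqrt n)}$, where the implied constant depends on $r$.
\end{theorem}

\begin{proof}
Let $K\ge1$. On $m$ uses, take the input $\varphi/\|\varphi\|$ with
\begin{equation}
\varphi:=\ket0^{\ox m}-Kw\sum_{i=1}^m\ket0^{\ox(i-1)}\ox\ket{{-1}}\ox\ket0^{\ox(m-i)}.
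\end{equation}
Then $1\le\|\varphi\|^2\le1+mK^2$ and $\Gamma_\varphi=w^m(I-K\Sigma)$. Consider the constant function $g:=(I-K\Sigma)^{-1}\ket1^{\ox m}$ in $Y^{\ox m}$. Its coefficient on $\ket0^{\ox m}$ is $m!K^m$, so $\|g\|\ge K^m$, while $\|G_\varphi g\|=w^m$. The projector onto $g$ is therefore a test with
\begin{equation}
p=\frac{2^{-m}}{\|\varphi\|^2}\ge\frac{2^{-m}}{1+mK^2},\qquad
\beta=\frac{c^mw^{2m}}{\|\varphi\|^2\|g\|^2}\le K^{-2m}.
\end{equation}
Fix $m>\alpha/(\alpha-1)$ and let $K\to\infty$. Then~\eqref{eq:renyitest} gives $\td_\alpha(\cN^{\ox m}\|\cM^{\ox m})=+\infty$. For the second claim, take $m=\lceil\sqrt n\,\rceil$ and $K=2^{rm}$, and ignore the remaining uses.
\end{proof}

The ``if'' part of the next result is~\cite[Theorem~21]{FGW}. The ``only if'' part was proved there for pairs of the form $\cI\ox\cN$, $\cI\ox\cM$, using a result of Fawzi and Fawzi~\cite{FF}. We remove that restriction by running a state test on a fraction of the channel uses.

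\begin{theorem}\label{thm:equiv}
Let $\cN,\cM$ be any channels with $d^\reg(\cN\|\cM)<\infty$. They have the exponentially strong converse property if and only if
\begin{equation}
\lim_{\alpha\to1^+}\td_\alpha^{\,\reg}(\cN\|\cM)=d^\reg(\cN\|\cM).
\end{equation}
\end{theorem}

\begin{proof}
We prove the ``only if'' part. The divergence $\td_\alpha^{\,\reg}$ is nondecreasing in $\alpha$ and at least $d^\reg$. If continuity fails, there is thus a finite $r>d^\reg(\cN\|\cM)$ with $\td_\alpha^{\,\reg}(\cN\|\cM)>r$ for all $\alpha>1$.

Fix $s\in(0,1)$. Choose $m$ and an input on $m$ uses whose outputs $\rho,\sigma$ satisfy $\tD_{1/(1-s)}(\rho\|\sigma)>mr$. The support of $\rho$ lies in that of $\sigma$ because $d^\reg$ is finite. Put
\begin{equation}
f(t):=t\,\tD_{1/(1-t)}(\rho\|\sigma)\quad(0<t<1),\qquad f(0):=0.
\end{equation}
The function $F(x):=x\tD_{1+x}(\rho\|\sigma)$ is convex for $x\ge0$~\cite{MO}. Hence $f(t)=(1-t)F(t/(1-t))$ is convex as well. Let $\lambda$ be a subgradient of $f$ at $s$. Then
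\begin{equation}
\lambda\ge\frac{f(s)}s>mr,\qquad\sup_{0<t<1}\{t\lambda-f(t)\}=s\lambda-f(s)<s\lambda.
\end{equation}
By the theorem of Mosonyi and Ogawa~\cite[Theorem~4.10]{MO}, this supremum is the strong converse exponent for testing $\rho$ against $\sigma$ at Type-II rate $\lambda$. So, for all large $j$, there are tests on $j$ copies that accept $\sigma^{\ox j}$ with probability at most $2^{-j\lambda+o(j)}$ and accept $\rho^{\ox j}$ with probability at least $2^{-js\lambda}$.

Take $j=\lfloor nr/\lambda\rfloor$ copies of the chosen input, which requires $jm\le n$ channel uses. For all large $n$, this gives a strategy with
\begin{equation}
\beta_n\le2^{-n(r-s)},\qquad p_n\ge2^{-nsr}.
\end{equation}
Letting $s$ tend to zero slowly enough with $n$, we obtain strategies of rate at least $r$ with $\frac1n\log p_n\to0$. No subsequence of $p_n$ decays exponentially, so the exponentially strong converse property fails.
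\end{proof}

\section{Discussion}

Without a quantum memory, the regularized relative entropy is the Stein exponent at vanishing error, but it need not be the exponent at any fixed error. The largest possible ratio between the two, as a supremum over channel pairs, is exactly $1/(1-\ve)$. The limit $\ve\to0$ in the Stein's lemma of~\cite{FGW} therefore cannot be removed, and the reference system in~\cite{GJL,WY,SS,ZW} is needed for those theorems to hold for all pairs.

Our examples do not satisfy $\cN\le\lambda\cM$ in the completely positive order for any finite $\lambda$. For the qutrit pair this follows from Theorem~\ref{thm:jump}. In general, every matrix $\Gamma_a(z)$ has a constant diagonal, so each Kraus operator of $\cT$ has the same matrix element from $\ket0$ to the constant function $\ket0$, divided by $w^k$, as from $\ket{{-1}}$ to the constant function $\ket1$. The Kraus operators of $\cN$ violate this linear relation. The memory-assisted relative entropy of our pairs is thus infinite, even though $d^\reg$ is finite. Whether the strong converse without a memory holds for all pairs with $\cN\le\lambda\cM$ remains open. The pairs used in~\cite{FGW} to describe the quantum capacity belong to that class, so our results are consistent with~\cite{CT,BT}. It would also be interesting to find the exact Stein exponent of the qutrit pair as a function of $\ve$.

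\end{document}
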